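\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CV}{CV}

\title{High dimensional regression for regenerative time-series:\\ the cross-validated LASSO attains the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $p$-dimensional time-series that regenerates every day is predicted by a vector autoregression, fitted on $n$ days with the LASSO. The known excess risk bound for this method requires a regularization parameter that depends on unknown constants. We study the estimator used in practice, in which the parameter is selected by $K$-fold cross-validation and the LASSO is then refitted on all the data. If each line of the best coefficient matrix has at most $s$ non-zero entries, the excess risk is shown to be of order $s\log(p)/n$. This holds under a non-degeneracy condition, as soon as $n/s$ exceeds a power of $\log(np)$. The model may be misspecified and the noise may be discrete. For Gaussian linear regression with bounded covariates, the result removes the extra factor $\log(np)$ from the bound of Chetverikov, Liao and Chernozhukov. We also obtain an oracle inequality for the refitted estimator, which leads to the minimax rate $s\log(ep/s)/n$, and we show that cross-validation can fail when non-degeneracy is dropped.
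\end{abstract}

\section{Introduction}

Forecasting the speeds on an urban road network means fitting hundreds of regressions, one for each road section, from a modest number of recorded days. Each of them must be regularized, and the right amount of regularization varies from one section to another. It is therefore almost always chosen by cross-validation. This paper asks whether that choice has a statistical price.

Let $W^{(i)}_t\in\mathbb R^p$ be the vector of speeds at time $t\in\{0,\ldots,T\}$ of day $i\in\{1,\ldots,n\}$. In the \textit{regenerative} vector autoregression (VAR) of \cite{bp}, the days are independent and $W_t^{(i)}$ is predicted by $b_t+AW^{(i)}_{t-1}$. The parameters are estimated with the LASSO \citep{tib}, that is, by minimizing
\begin{align}\label{objective}
\frac1n\sum_{i=1}^n\sum_{t=1}^{T}\|W_t^{(i)}-b_t-AW_{t-1}^{(i)}\|_2^2+2\lambda\sum_{k,j}|A_{k,j}| .
\end{align}
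The main result of \citet[Proposition 5]{bp} gives an excess risk $O_P(\log(p)/n)$ for bounded variables, bounded sparsity and a restricted eigenvalue condition. It does not ask the VAR to be the true model. It does ask $\lambda$ to be a suitable multiple of $\sqrt{\log(p)/n}$, and the multiple depends on the distribution of the data. In their experiments, these authors select $\lambda$ for each section by $5$-fold cross-validation, which their bound does not cover.

The same gap runs through the literature. Fast rates are well understood for theoretical values of $\lambda$, both with independent data \citep{brt,rz,blt} and with time-series \citep{bm,kc}, and other estimators have been designed to ease the tuning \citep{bcw}. Less is known about cross-validation. General oracle inequalities apply to the estimators computed on the training sets, or to their average, and they reach the refitted estimator only under a stability assumption \citep{lm}. Slow rates for versions of the cross-validated LASSO are given in \cite{cj} and \cite{hm}. \cite{mm} treat Gaussian designs with $n$ proportional to $p$. The closest result, and to our knowledge the best one for sparse regression, is due to \cite{clc}. With Gaussian noise, they bound the squared prediction and estimation errors of the refitted estimator by
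\begin{align}\label{clc}
\frac{s\log (p)}{n}\times\log(np),
\end{align}
where $s$ is the sparsity. They assume a well-specified linear model whose noise is a smooth transformation of a Gaussian variable, a small-ball condition, and an upper bound on the sparse eigenvalues.

From a theoretical point of view, our contribution is to show that cross-validation costs only a constant factor. The results have the following features.
\begin{enumerate}[(i)]
\item The refitted estimator has excess risk of order $s\log(p)/n$, without the second factor of \eqref{clc}. The candidate values of $\lambda$ may go down to essentially zero, and $s$ may be as large as $n$ up to logarithmic factors.
\item The model may be misspecified, the residuals may be discrete and depend on the covariates, and the largest eigenvalue of the covariance is unrestricted. Strong common factors, such as network-wide congestion, are thus allowed.
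\item The refitted estimator competes with the best value of $\lambda$ for the distribution at hand. As a consequence it attains the minimax rate $s\log(ep/s)/n$ without knowing $s$ or the noise level. These two statements involve the largest eigenvalue of the covariance of the active variables.
\end{enumerate}
For unrestricted grids we need two things that \cite{bp} do not: a non-degeneracy condition, and a higher power of $\log(p)$ in the sample size. We prove that the first cannot be dropped. For grids that stay above the theoretical level, neither is needed, and our main result then contains theirs as the case of a grid with one point.

As in \cite{clc}, the central difficulty is to exclude that cross-validation selects a fit made of very many small coefficients. Those authors use Stein's formula for the degrees of freedom, which is not available here. We work instead with a variant of the \textit{noise barrier} of \cite{bellec}. By resampling a small fraction of the days, we show that it cannot grow abruptly when $\lambda$ decreases (Lemma \ref{lem:resampling}). Its convexity in the noise then carries the bound from the training sets to the whole sample without any logarithmic loss.

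Section \ref{sec:framework} sets out the framework. Section \ref{sec:results} defines the estimator and gives the excess risk bound. Section \ref{sec:adapt} deals with the oracle inequality and its consequences. The proofs are in the Appendix.

\section{Probabilistic framework}\label{sec:framework}

A day is a random matrix $W=(W_0,\ldots,W_T)\in\mathbb R^{p\times(T+1)}$ with square integrable entries, where $p\ge3$. Put $X=(W_0,\ldots,W_{T-1})$ and $Y=(W_1,\ldots,W_T)$. The $t$-th column and the $k$-th line of a matrix $M$ are denoted by $M_{\{\cdot,t\}}$ and $M_{\{k,\cdot\}}$, and both are treated as column vectors.

\begin{assumption}[daily regeneration]\label{ass:iid}
The days $W^{(1)},\ldots,W^{(n)}$ are independent copies of $W$.
\end{assumption}

The predictors are the maps $L(X)=b+AX$ with $b\in\mathbb R^{p\times T}$ and $A\in\mathbb R^{p\times p}$, and their risk is $R(L)=p^{-1}E\|Y-L(X)\|_F^2$. Let $L^\star(X)=b^\star+A^\star X$ be a minimizer and let $\epsilon=Y-L^\star(X)$. The normal equations $E[\epsilon]=0$ and $E[\epsilon X^\top]=0$ show that the excess risk is
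\begin{align*}
\mathcal E(L)=R(L)-R(L^\star)=p^{-1}E\|L(X)-L^\star(X)\|_F^2 .
\end{align*}
For an estimated predictor, the expectation is over a new day. The residuals are not assumed to be centered conditionally on the past.

\begin{assumption}[bounded variables]\label{ass:bounded}
There are $U\ge1$ and $\sigma>0$ such that, for all $k$ and $t$, almost surely,
\begin{align*}
|W_{k,t}-EW_{k,t}|\le U,\qquad|\epsilon_{k,t}|\le U,\qquad\var(W_{k,t})\le\sigma^2,\qquad E[\epsilon_{k,t}^2\,|\,X_{\{\cdot,t\}}]\le\sigma^2 .
\end{align*}
\end{assumption}

The number $U$ will appear only in the required sample size, so it may grow with $n$. Let $X_c=X-EX$, $\Sigma=E[X_cX_c^\top]$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. Denote by $S_k$ the support of the $k$-th line of $A^\star$ and set
\begin{align*}
s_k=\max(|S_k|,1),\qquad s=\max_ks_k,\qquad\bar s=p^{-1}\sum_{k=1}^ps_k .
\end{align*}

\begin{assumption}[restricted eigenvalue]\label{ass:re}
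There is $\gamma>0$ such that, for every $k$, we have $\|u\|_\Sigma^2\ge\gamma\|u\|_2^2$ whenever $\|u_{S_k^c}\|_1\le3\|u_{S_k}\|_1$.
\end{assumption}

The setting of \citet[Proposition 5]{bp} corresponds to Assumptions \ref{ass:iid}--\ref{ass:re} with $T$, $U$, $\sigma$, $\gamma$ and $s$ fixed, $p\to\infty$ and $\log(p)/n\to0$. (The bound on the residuals is introduced at the start of their proof.)

\section{Empirical risk minimization}\label{sec:results}

\subsection{Definitions and a first result}

Problem \eqref{objective} splits into one regression for each section $k$. For a set of days $J\subset[n]=\{1,\ldots,n\}$ and $\lambda>0$, let
\begin{align}\label{lasso}
(\hat b_{k,J,\lambda},\hat\beta_{k,J,\lambda})\in\argmin_{b\in\mathbb R^T,\,\beta\in\mathbb R^p}\ \frac1{|J|}\sum_{i\in J}\|Y^{(i)}_{\{k,\cdot\}}-b-X^{(i)\top}\beta\|_2^2+2\lambda\|\beta\|_1,
\end{align}
and let $\hat f_{k,J,\lambda}(X)=\hat b_{k,J,\lambda}+X^\top\hat\beta_{k,J,\lambda}$. The loss is averaged over the days, as in standard software, so the parameter of \cite{bp} is $n$ times ours. There is always a solution in which $\beta$ has at most $nT$ non-zero coordinates \citep{rjt}. If the solution is not unique, we take any such one that depends only on the days in $J$.

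Fix $K\ge2$ dividing $n$ and split $[n]$ into $K$ folds of equal size. Let $\mathcal J$ be the family of their complements, called the training sets. Given a finite, deterministic grid $\Lambda\subset(0,\infty)$, select
\begin{align*}
\hat\lambda_k\in\argmin_{\lambda\in\Lambda}\CV_k(\lambda),\qquad\CV_k(\lambda)=\frac1n\sum_{J\in\mathcal J}\sum_{i\notin J}\|Y^{(i)}_{\{k,\cdot\}}-\hat f_{k,J,\lambda}(X^{(i)})\|_2^2 .
\end{align*}
The cross-validated predictor $\hat L^{(cv)}$ is the one whose $k$-th line is $\hat f_{k,[n],\hat\lambda_k}$. We call $\Lambda$ a \textit{dyadic grid} if $\Lambda=\{1,1/2,\ldots,2^{-q}\}$ with $2^{-q}\le n^{-1/2}$ and $q<p$. Such a grid uses no knowledge of the distribution.

One might hope that the conditions under which the theoretical value of $\lambda$ works are also enough for cross-validation. They are not.

\begin{proposition}\label{prop:negative}
Let $T=1$. For all $p\ge3$ and all large $n$, there is a distribution satisfying Assumptions \ref{ass:iid}--\ref{ass:re} with $s=1$, $U=2$, $\sigma=1$ and $\gamma=1/16$ such that, for every grid with $\min\Lambda\le n^{-3}$,
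\begin{align*}
P\big(\mathcal E(\hat L^{(cv)})\ge n/8\big)\ge c,
\end{align*}
where $c>0$ depends only on $K$.
\end{proposition}

\subsection{Cross-validated least-squares}

In the example behind Proposition \ref{prop:negative}, one covariate is almost constant except on days too rare to be observed. The first part of the next assumption excludes this. It is a small-ball condition of the kind used in \cite{clc}. The second part asks the residuals to carry some noise in every direction.

\begin{assumption}[non-degeneracy]\label{ass:nd}
There is $\gamma>0$ such that, for all $u\in\mathbb R^p$ with $\|u\|_2=1$, all $a\in\mathbb R^T$ and all $k$,
\begin{align*}
E\big[\min(\|X^\top u-a\|_2^2,1)\big]\ge\gamma\qquad\text{and}\qquad E\big[\langle\epsilon_{\{k,\cdot\}},X_c^\top u\rangle^2\big]\ge\gamma .
\end{align*}
\end{assumption}

This implies $\Sigma\succeq\gamma I$, and hence Assumption \ref{ass:re}. For an example, suppose that $W_t=F_t(W_0,\ldots,W_{t-1})+e_t$ with arbitrary maps $F_t$. Suppose also that $e_t$ is independent of the past and has independent, centered, uniformly bounded coordinates with variances at least $v>0$. The first inequality follows from the Paley--Zygmund inequality for $u^\top W_{T-1}-a_T$, conditionally on the earlier times. In the second one, the scalar product is an affine function of $e_{k,T}$ with slope $u^\top(W_{T-1}-EW_{T-1})$, so its variance is at least $v^2$.

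Define
\begin{align*}
\ell=\log(p|\Lambda|)\qquad\text{and}\qquad h=\log(e+n/\ell).
\end{align*}
The following is the main result of the paper.

\begin{proposition}\label{prop:main}
There is $C_\star\ge1$, depending only on $(T,\sigma)$, with the following property. For every $C_0\ge C_\star$ there are constants $C_1$ and $C$, depending only on $(T,K,\sigma,\gamma,C_0)$, for which the statement below is true.

Suppose that Assumptions \ref{ass:iid} and \ref{ass:bounded} hold, that $\Lambda$ has a point in $[\lambda_0,2\lambda_0]$, where $\lambda_0=C_0\sqrt{\ell/n}$, and that either
\begin{enumerate}[(a)]
\item Assumption \ref{ass:nd} holds and $n\ge C_1\,s\,U^{12}\ell^5h^{10}$, or
\item Assumption \ref{ass:re} holds, $\min\Lambda\ge\lambda_0$ and $n\ge C_1\,s\,U^4\ell h^2$.
\end{enumerate}
Then, with probability at least $1-Cp^{-2}$,
\begin{align*}
\mathcal E(\hat L^{(cv)})\le C\,\frac{\bar s\,\log(p|\Lambda|)}{n}.
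\end{align*}
\end{proposition}

Note that $\ell h^2/n\to0$ if and only if $\ell/n\to0$. Case (b) with $\Lambda=\{\lambda_0\}$ therefore gives Proposition 5 of \cite{bp}. The substance is in case (a), where $\lambda_0$ plays no role in the procedure. A dyadic grid meets $[\lambda_0,2\lambda_0]$ as soon as $\lambda_0\le1$, and it satisfies $\ell\le2\log (p)$. This gives the next statement.

\begin{corollary}\label{cor:dyadic}
Suppose that Assumptions \ref{ass:iid}, \ref{ass:bounded} and \ref{ass:nd} hold with $T$, $K$, $U$, $\sigma$ and $\gamma$ fixed, and that $\Lambda$ is a dyadic grid. If $n\to\infty$, $p\to\infty$ and $s\log^5(p)\log^{10}(n)/n\to0$, then
\begin{align*}
\mathcal E(\hat L^{(cv)})=O_P\left(\frac{\bar s\log(p)}{n}\right).
\end{align*}
\end{corollary}

With bounded sparsity, the rate $\log(p)/n$ is thus obtained with no tuning whenever $\log(p)\le n^{a}$ for some $a<1/5$. We have not tried to optimize the exponents in the sample size condition. They have no effect on the rate.

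\section{Adaptation}\label{sec:adapt}

The value $\lambda_0$ is calibrated for the worst case, and a given section may be better served by another one. Consider the excess risk obtained on the training sets when the best parameter is used for each section,
\begin{align*}
\mathcal E^{(or)}=\frac1p\sum_{k=1}^p\ \min_{\lambda\in\Lambda}\ \frac1K\sum_{J\in\mathcal J}E_X\|\hat f_{k,J,\lambda}(X)-L^\star(X)_{\{k,\cdot\}}\|_2^2,
\end{align*}
where $E_X$ is the expectation over a new day. Let $\Gamma\ge1$ be an upper bound on the eigenvalues of the submatrices $\Sigma_{S_k,S_k}$, $k=1,\ldots,p$. One can always take $\Gamma=\max(1,sT\sigma^2)$, so $\Gamma$ is bounded when the sparsity is.

\begin{proposition}\label{prop:oracle}
Under the assumptions of Proposition \ref{prop:main}, for every $\alpha\in(0,1)$, we have with probability at least $1-\alpha-Cp^{-2}$,
\begin{align*}
\mathcal E(\hat L^{(cv)})\le C\,\Gamma\left(\mathcal E^{(or)}+\frac{\log(e|\Lambda|)}{\alpha n}\right).
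\end{align*}
\end{proposition}

The left-hand side concerns the refitted estimator, and no stability assumption is made. The remainder depends on the grid but not otherwise on $p$. It is of order $\log\log(n)/n$ for a dyadic grid that stops at a power of $1/n$. One consequence is that $\log(p)$ can be replaced by $\log(ep/s)$.

\begin{corollary}\label{cor:minimax}
Under the assumptions of Corollary \ref{cor:dyadic}, if $\Gamma$ is bounded, then
\begin{align*}
\mathcal E(\hat L^{(cv)})=O_P\left(\frac{s\log(ep/s)+\log|\Lambda|}{n}\right).
\end{align*}
\end{corollary}

The first term is the minimax rate of sparse linear regression \citep{rwy}. \cite{blt} showed that the LASSO attains it when $\lambda$ is chosen from $s$, or by a Lepski-type rule.

The proofs handle one section at a time, and never use the fact that the response is a line of $W$. They therefore apply to ordinary linear regression, which allows a direct comparison with \eqref{clc}.

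\begin{corollary}\label{cor:linear}
Consider $n$ independent copies of $(X,y)\in\mathbb R^p\times\mathbb R$, where $y=b^\star+X^\top\beta^\star+\epsilon$ and $\beta^\star$ has at most $s\ge1$ non-zero coordinates. Suppose that $\epsilon$ is independent of $X$ and centered Gaussian with a fixed positive variance. Suppose that $X$ has uniformly bounded coordinates and satisfies the first inequality of Assumption \ref{ass:nd} with $\gamma$ fixed. Let $(\hat b,\hat\beta)$ be the $K$-fold cross-validated LASSO on a dyadic grid, with $K$ fixed. If $n\to\infty$, $p\to\infty$ and $s\log^5(p)\log^{16}(n)/n\to0$, then the excess risk, the in-sample mean squared prediction error and $\|\hat\beta-\beta^\star\|_2^2$ are all $O_P(s\log(p)/n)$.
\end{corollary}

The assumptions of this corollary and those of \cite{clc} are not nested. They allow unbounded covariates, whereas we need no upper bound on sparse eigenvalues.

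\section{Conclusion}

We have shown that the LASSO tuned by $K$-fold cross-validation, and refitted on all the days, predicts at the same rate as the LASSO tuned from the unknown distribution. This holds in a misspecified regenerative VAR, and in linear regression it closes the logarithmic gap left by earlier work. Some non-degeneracy is necessary for it. Two questions remain open. We do not know whether case (a) of Proposition \ref{prop:main} extends to the whole range $s\log(p)/n\to0$. Our constants also depend on $K$, so leave-one-out cross-validation is not covered.

\appendix

\section{Proofs of the stated results}

\subsection{Proof of Proposition \ref{prop:negative}}

Let $X_1$, $V$ and $\epsilon$ be independent random signs, and let $B$ be an independent Bernoulli variable with mean $n^{-2}$. Put $X_2=n^{-2}V+B$, $X_j=0$ for $j\ge3$, and $Y_k=X_1+\epsilon$ for all $k$. Each line of $A^\star$ can be taken to be $(1,0,\ldots,0)$. On the cone of Assumption \ref{ass:re} we have $\|u\|_\Sigma^2\ge u_1^2\ge\|u\|_2^2/16$. The stated assumptions are therefore satisfied.

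Let $\phi=(1,X_1,V)^\top$ and $e_3=(0,0,1)^\top$. Write $P_J$ for the average over a set of days $J$, and set $G_J=P_J[\phi\phi^\top]$ and $g_J=\sqrt n\,P_J[\epsilon\phi]$. Fix a small absolute constant $\eta>0$. Consider the event on which $B=0$ on all days and, for every fold $I$, the spectral norm of $G_I-I_3$ and $\|g_I-e_3\|_2$ are at most $\eta$. By the law of large numbers and the central limit theorem, its probability has a positive limit that depends only on $K$. On this event the same bounds hold for unions of folds.

In the variable $\vartheta=\sqrt n\,(b,\beta_1-1,n^{-2}\beta_2)$, the criterion \eqref{lasso} multiplied by $n$ is, up to an additive constant,
\begin{align*}
\vartheta^\top G_J\vartheta-2g_J^\top\vartheta+2n\lambda\big(|1+\vartheta_2/\sqrt n|+n^{3/2}|\vartheta_3|\big).
\end{align*}
Let $\vartheta_J(\lambda)$ be its minimizer. With $(I_3,e_3)$ in place of $(G_J,g_J)$, the minimizer would be
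\begin{align*}
\vartheta^0(\lambda)=\big(0,\,-\sqrt n\min(\lambda,1),\,(1-n^{5/2}\lambda)_+\big).
\end{align*}
Monotonicity of the subdifferential of the penalty gives $(1-\eta)\|\vartheta_J-\vartheta^0\|_2\le\eta(1+\|\vartheta^0\|_2)$. Put $d(\lambda)=\|\vartheta^0(\lambda)-e_3\|_2$. It follows that, uniformly in $\lambda$,
\begin{align*}
n\CV_k(\lambda)=\text{constant}+d(\lambda)^2+O(\eta)\big(1+d(\lambda)^2\big).
\end{align*}
Since $d(\min\Lambda)\le2n^{-1/2}$, we get $d(\hat\lambda_k)^2=O(\eta)$ for large $n$. For $\eta$ small enough, the third coordinate of $\vartheta_{[n]}(\hat\lambda_k)$ is then at least $1/2$. The refitted coefficient of $X_2$ is thus at least $n^{3/2}/2$ in every line, and $\mathcal E(\hat L^{(cv)})\ge n^3\var(B)/4\ge n/8$. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\noindent\textbf{Notation.} Fix a section $k$ and drop it from the notation. Thus $y,\epsilon\in\mathbb R^T$ are the $k$-th lines of the response and of the residual, and $y=f^\star(X)+\epsilon$ with $f^\star(X)=b^\star+X^\top\beta^\star$. The support of $\beta^\star$ is $S$, and in this proof $s$ stands for $s_k$. Centering $X$ changes only the intercepts, so we assume $EX=0$.

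The letters $c$ and $C$ denote positive constants that depend only on $(T,K,\sigma,\gamma,C_0)$, and $\asymp$ is equivalence up to such constants. The constant $C_1$ is chosen last. Set
\begin{align*}
r=\sqrt{\ell/n},\qquad\theta=U^2hr,\qquad\Theta=\sqrt n\,\theta=U^2h\sqrt\ell,\qquad N(u)=\|u\|_\Sigma+\theta\|u\|_1 .
\end{align*}
In both cases (a) and (b), we have $sr^2\le s\theta^2\le1/C_1$, which is as small as we wish.

Let $Z=X\epsilon\in\mathbb R^p$. It is centered, and $\|Z\|_\infty\le TU^2$. For an affine map $f(X)=a+X^\top u$, the coordinate $f_t$ depends only on $X_{\{\cdot,t\}}$. Assumption \ref{ass:bounded} and the Cauchy--Schwarz inequality therefore give
\begin{align}\label{variance}
E\langle\epsilon,f\rangle^2\le T\sigma^2E\|f\|_2^2,\qquad\Omega:=E[ZZ^\top]\preceq T\sigma^2\Sigma,\qquad\Sigma_{j,j}\le T\sigma^2 .
\end{align}
In case (a) we also have $\Sigma\succeq\gamma I$ and $\Omega\succeq\gamma I$.

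Let $\mathcal J^+=\mathcal J\cup\{[n]\}$. Every $J\in\mathcal J^+$ has at least $n/2$ elements. Write $P_J$ for the average over $J$, and define
\begin{align*}
&\bar X_J=P_JX,\qquad\bar\epsilon_J=P_J\epsilon,\qquad\xi_J=P_JZ,\qquad\hat\xi_J=\xi_J-\bar X_J\bar\epsilon_J,\\
&\hat\Sigma_J=P_J[XX^\top]-\bar X_J\bar X_J^\top,\qquad\|u\|_J^2=u^\top\hat\Sigma_Ju .
\end{align*}
The folds have equal size, so $P_{[n]}=K^{-1}\sum_{J\in\mathcal J}P_J$. Let $\Delta_J=\Delta_J(\lambda)=\hat\beta_{J,\lambda}-\beta^\star$. The optimality conditions of \eqref{lasso} are
\begin{align}\label{kkt}
\hat f_{J,\lambda}(X)-f^\star(X)=\bar\epsilon_J+(X-\bar X_J)^\top\Delta_J,\qquad\hat\xi_J-\hat\Sigma_J\Delta_J=\lambda z_J,
\end{align}
where $z_J$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_{J,\lambda}$. Since $\langle z_J,\Delta_J\rangle\ge\|\Delta_J\|_1-2\|(\Delta_J)_S\|_1$, we get
\begin{align}\label{basic}
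\|\Delta_J\|_J^2\le\langle\hat\xi_J,\Delta_J\rangle-\lambda\|\Delta_J\|_1+2\lambda\|(\Delta_J)_S\|_1 .
\end{align}
Let $Q_J(\lambda)=E_X\|\hat f_{J,\lambda}-f^\star\|_2^2$, which is at least $\|\Delta_J\|_\Sigma^2$. For $J\in\mathcal J$, let
\begin{align*}
\hat Q_J(\lambda)=P_{J^c}\|\hat f_{J,\lambda}-f^\star\|_2^2,\qquad H_J(\lambda)=P_{J^c}\langle\epsilon,\hat f_{J,\lambda}-f^\star\rangle .
\end{align*}
Then $\hat\lambda$ minimizes $\sum_{J\in\mathcal J}(\hat Q_J-2H_J)$ over $\Lambda$. Finally, for any real $\lambda$, define the noise barrier
\begin{align*}
\psi_J(\lambda)=\max_{N(u)\le1}\ \big\{\langle\xi_J,u\rangle-\lambda\|u\|_1\big\}\ \ge0 .
\end{align*}
It differs from the quantity of \cite{bellec} in that the empirical norm is replaced by the deterministic norm $N$.

\medskip\noindent\textbf{The working event.} By Lemma \ref{lem:event}, the following statements hold on an event $\mathcal G$ of probability at least $1-Ce^{-3\ell}$. For all $J\in\mathcal J^+$ and $u\in\mathbb R^p$, with $\|\cdot\|_\infty$ the largest absolute entry,
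\begin{align}
&\|u\|_J^2\le P_J\|X^\top u\|_2^2\le CN(u)^2,\qquad\|u\|_\Sigma\le C(\|u\|_J+\theta\|u\|_1),\label{g1}\\
&\|\hat\xi_J\|_\infty\le C_\star r/2,\qquad\|\bar X_J\|_\infty+\|\bar\epsilon_J\|_2\le Cr,\qquad\|\hat\xi_J-\xi_J\|_\infty\le Cr^2 .\label{g2}
\end{align}
For all $J\in\mathcal J$ and $\lambda\in\Lambda$,
\begin{align}\label{g3}
|\hat Q_J-Q_J|\le Q_J/2+C\theta^2\|\Delta_J\|_1^2,\qquad|H_J|\le Cr\big(Q_J^{1/2}+\theta\|\Delta_J\|_1\big).
\end{align}
In case (a) we have in addition, for a number $\delta\asymp r/(\ell h^2)$,
\begin{align}
&\|\Delta_J\|_1^2\le Cn\min(Q_J,\hat Q_J),&&J\in\mathcal J,\ \lambda\in\Lambda,\label{g4}\\
&\psi_J(\lambda-\delta)\le2\psi_J(\lambda)+CUr,&&J\in\mathcal J^+,\ \lambda\in\Lambda,\ \lambda\le\lambda_0 .\label{g5}
\end{align}
From now on we work on $\mathcal G$. By \eqref{g2}, $|\langle\hat\xi_J-\xi_J,u\rangle|\le CrN(u)$ and $\|\bar X_J^\top u\|_2\le C\theta\|u\|_1$.

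Call a vector $u$ \textit{tame} if $\theta\|u\|_1\le c_0\|u\|_\Sigma$, where $c_0\le1$ is a small constant. In view of \eqref{kkt} and \eqref{g1}--\eqref{g3}, we can fix $c_0$ so that, whenever $\Delta_J$ is tame,
\begin{align}
&\|\Delta_J\|_J\asymp\|\Delta_J\|_\Sigma\asymp N(\Delta_J),\qquad Q_J\asymp\|\bar\epsilon_J\|_2^2+\|\Delta_J\|_\Sigma^2\asymp P_J\|\hat f_{J,\lambda}-f^\star\|_2^2,\label{tame1}\\
&Q_J/4\le\hat Q_J\le2Q_J,\qquad|H_J|\le CrQ_J^{1/2}\qquad(\text{if }J\in\mathcal J).\label{tame2}
\end{align}

\medskip\noindent\textbf{Step 1: large values of $\lambda$.} This is the argument of \cite{brt}. Let $\lambda\ge\lambda_0$ and $J\in\mathcal J^+$. By \eqref{basic} and \eqref{g2}, $\|\Delta_J\|_J^2+\lambda\|\Delta_J\|_1/2\le2\lambda\|(\Delta_J)_S\|_1$. Hence $\Delta_J$ lies in the cone of Assumption \ref{ass:re}, and
\begin{align}\label{cone}
\|\Delta_J\|_1\le4\sqrt{s/\gamma}\,\|\Delta_J\|_\Sigma .
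\end{align}
Since $s\theta^2$ is small, $\Delta_J$ is tame, and then $\|\Delta_J\|_\Sigma\le C\lambda\sqrt s$. Take $\lambda_1\in\Lambda\cap[\lambda_0,2\lambda_0]$. By \eqref{tame1}, $Q_J(\lambda_1)\le Csr^2$. By \eqref{tame2} and the definition of $\hat\lambda$,
\begin{align}\label{cvbound}
\sum_{J\in\mathcal J}\big(\hat Q_J(\hat\lambda)-2H_J(\hat\lambda)\big)\le Csr^2 .
\end{align}

\medskip\noindent\textbf{Step 2: the training errors control the noise barrier.} Let $N(u)\le1$. By \eqref{kkt} and \eqref{g1},
\begin{align*}
\langle\xi_J,u\rangle-\lambda\|u\|_1\le\langle\hat\Sigma_J\Delta_J,u\rangle+Cr\le C\big(N(\Delta_J)+r\big).
\end{align*}
Moreover $\psi_J(\lambda)$ is a convex function of $\xi_J$, the same for all $J$, and $\xi_{[n]}$ is the average of the $\xi_J$, $J\in\mathcal J$. Therefore, for all $\lambda>0$,
\begin{align}\label{barrier}
\max_{J\in\mathcal J^+}\psi_J(\lambda)\le C\Big(r+\max_{J\in\mathcal J}N(\Delta_J(\lambda))\Big).
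\end{align}

\medskip\noindent\textbf{Step 3: all the errors at $\hat\lambda$ are tame.} In case (b) this follows from Step 1, so consider case (a). For $J\in\mathcal J$, \eqref{g3} and \eqref{g4} give
\begin{align*}
N(\Delta_J)\le Q_J^{1/2}+\theta\|\Delta_J\|_1\le C\Theta\,\hat Q_J^{1/2},\qquad|H_J|\le Cr\Theta\,\hat Q_J^{1/2}.
\end{align*}
With \eqref{cvbound}, this yields $\hat Q_J(\hat\lambda)\le C(s+\Theta^2)r^2$. Hence $\lambda=\hat\lambda$ satisfies the crude bound
\begin{align}\label{crude}
\max_{J\in\mathcal J}N(\Delta_J(\lambda))\le C\sqrt s\,\Theta^2r .
\end{align}

We claim that if $\lambda\in\Lambda$ satisfies \eqref{crude}, then $\Delta_J(\lambda)$ is tame for all $J\in\mathcal J^+$. By Step 1 we may assume $\lambda\le\lambda_0$. By \eqref{barrier} and \eqref{g5}, $\psi_J(\lambda-\delta)\le C\sqrt s\,\Theta^2r$ for all $J\in\mathcal J^+$. Add $\delta\|\Delta_J\|_1$ to both sides of \eqref{basic} and use $\Sigma\succeq\gamma I$ to obtain
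\begin{align*}
\delta\|\Delta_J\|_1\le\big(\psi_J(\lambda-\delta)+Cr\big)N(\Delta_J)+2\lambda_0\sqrt{s/\gamma}\,\|\Delta_J\|_\Sigma\le C\sqrt s\,\Theta^2r\,N(\Delta_J).
\end{align*}
Since $\theta/\delta\asymp U^2\ell h^3$ and $\Theta^2=U^4\ell h^2$, this means that
\begin{align*}
\theta\|\Delta_J\|_1\le C\left(\frac{sU^{12}\ell^5h^{10}}{n}\right)^{1/2}\big(\|\Delta_J\|_\Sigma+\theta\|\Delta_J\|_1\big).
\end{align*}
The claim follows by taking $C_1$ large enough.

\medskip\noindent\textbf{Step 4: the refitted estimator.} Everything is now evaluated at $\hat\lambda$, and we write $\Delta=\Delta_{[n]}$. By Step 3, we may insert \eqref{tame2} in \eqref{cvbound}. This gives
\begin{align}\label{folds}
\sum_{J\in\mathcal J}Q_J\le Csr^2,\qquad\text{and hence}\qquad\max_{J\in\mathcal J}N(\Delta_J)\le C\sqrt s\,r .
\end{align}
Suppose first that $\hat\lambda<\lambda_0$, which can happen only in case (a). Then \eqref{basic}, \eqref{barrier} and \eqref{folds} give
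\begin{align*}
\|\Delta\|_{[n]}^2\le\big(\psi_{[n]}(\hat\lambda)+Cr\big)N(\Delta)+2\lambda_0\sqrt{s/\gamma}\,\|\Delta\|_\Sigma\le C\sqrt s\,r\,N(\Delta).
\end{align*}
Suppose next that $\hat\lambda\ge\lambda_0$, and take any $J\in\mathcal J$. The subdifferential is monotone, so $\langle z_{[n]}-z_J,\Delta-\Delta_J\rangle\ge0$. By \eqref{kkt}, and then \eqref{g1}, \eqref{g2} and \eqref{cone},
\begin{align*}
\|\Delta\|_{[n]}^2&\le\Delta^\top(\hat\Sigma_{[n]}+\hat\Sigma_J)\Delta_J+\langle\hat\xi_{[n]}-\hat\xi_J,\Delta-\Delta_J\rangle\\
&\le CN(\Delta)N(\Delta_J)+C\sqrt s\,r\big(\|\Delta\|_\Sigma+\|\Delta_J\|_\Sigma\big).
\end{align*}
In both situations, \eqref{tame1} and \eqref{folds} yield $\|\Delta\|_\Sigma\le C\sqrt s\,r$, and then $Q_{[n]}(\hat\lambda)\le Cs_k\ell/n$.

By a union bound, this holds for all $k$ with probability at least $1-Cpe^{-3\ell}\ge1-Cp^{-2}$. The excess risk is the average of $Q_{[n]}(\hat\lambda)$ over the sections, and the result follows. \qed

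\subsection{Proof of Proposition \ref{prop:oracle}}

We keep the notation of Section \ref{app:main} and work on $\mathcal G$.

\medskip\noindent\textbf{From the training sets to the whole sample.} Write $\hat f_J$ for $\hat f_{J,\hat\lambda}$ and $\hat f$ for $\hat f_{[n],\hat\lambda}$. Define $\tilde\beta_j=\beta_j^\star$ if $\beta^\star_j(\hat\beta_{J,\hat\lambda})_j>0$ for all $J\in\mathcal J$, and $\tilde\beta_j=0$ otherwise. Let $\tilde f(X)=b^\star+X^\top\tilde\beta$. The average $\bar z=K^{-1}\sum_{J\in\mathcal J}z_J$ is a subgradient of $\|\cdot\|_1$ at $\tilde\beta$. If $\tilde\beta_j\ne\beta_j^\star$, then $|(\Delta_J)_j|\ge|\beta_j^\star|$ for some $J\in\mathcal J$. Hence
\begin{align*}
\|\tilde\beta-\beta^\star\|_2^2\le\sum_{J\in\mathcal J}\|\Delta_J\|_2^2\le\gamma^{-1}\sum_{J\in\mathcal J}Q_J(\hat\lambda),
\end{align*}
where in case (b) we use that $\Delta_J$ lies in the cone. The vector $\tilde\beta-\beta^\star$ is supported on $S$, so \eqref{g1} gives
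\begin{align}\label{tilde}
P_{[n]}\|\tilde f-f^\star\|_2^2\le C(\Gamma+s\theta^2)\|\tilde\beta-\beta^\star\|_2^2\le C\,\Gamma\sum_{J\in\mathcal J}Q_J(\hat\lambda).
\end{align}

The optimality conditions say that $P_J\langle y-\hat f_J,g\rangle=\hat\lambda\langle z_J,u\rangle$ for every affine $g(X)=a+X^\top u$ and every $J\in\mathcal J^+$. Take $g=\hat f-\tilde f$, and subtract the average of these identities over $\mathcal J$ from the identity for $[n]$. This gives
\begin{align*}
\frac1K\sum_{J\in\mathcal J}P_J\langle\hat f_J-\hat f,\hat f-\tilde f\rangle=\hat\lambda\,\langle z_{[n]}-\bar z,\hat\beta_{[n],\hat\lambda}-\tilde\beta\rangle\ge0 .
\end{align*}
By the Cauchy--Schwarz inequality, $P_{[n]}\|\hat f-\tilde f\|_2^2\le K^{-1}\sum_{J\in\mathcal J}P_J\|\hat f_J-\tilde f\|_2^2$. All the errors at $\hat\lambda$ are tame. The triangle inequality, \eqref{tame1} and \eqref{tilde} therefore give
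\begin{align}\label{refit}
Q_{[n]}(\hat\lambda)\le C\,\Gamma\sum_{J\in\mathcal J}Q_J(\hat\lambda).
\end{align}

\medskip\noindent\textbf{Selection.} Let $\lambda^\circ$ minimize $\sum_{J\in\mathcal J}Q_J$ over $\Lambda$. Comparison with $\lambda_1$ gives $Q_J(\lambda^\circ)\le Csr^2$. In case (a), \eqref{g4} then shows that $\lambda^\circ$ satisfies \eqref{crude}. So the errors at $\lambda^\circ$ are tame, by Step 3 in case (a) and by Step 1 in case (b).

Let $\eta$ be the maximum of $|H_J(\lambda)|/Q_J(\lambda)^{1/2}$ over the pairs $(J,\lambda)\in\mathcal J\times\Lambda$ for which $\Delta_J(\lambda)$ is tame and $Q_J(\lambda)>0$, with $\eta=0$ if there is none. By \eqref{tame2} and the definition of $\hat\lambda$,
\begin{align}\label{selection}
\sum_{J\in\mathcal J}Q_J(\hat\lambda)\le C\sum_{J\in\mathcal J}Q_J(\lambda^\circ)+C\eta^2 .
\end{align}
Tameness of $\Delta_J(\lambda)$ depends only on the days in $J$. Given these days, and when $\Delta_J$ is tame, $H_J/Q_J^{1/2}$ is an average of $n/K$ independent centered variables. They have variance at most $C$ by \eqref{variance}, and they are bounded by $CU^2/\theta\le C/r$. Lemma \ref{lem:bennett} and a union bound show that $\eta\le C(\sqrt{x/n}+x/(nr))$ with probability at least $1-2K|\Lambda|e^{-x}$, for all $x>0$. Since $\log(e|\Lambda|)\le\ell=nr^2$, integration gives $E[\eta^2]\le C\log(e|\Lambda|)/n$.

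It remains to combine \eqref{refit} and \eqref{selection}, to average over the sections, and to apply Markov's inequality to the average of $\eta^2$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

By Proposition \ref{prop:oracle}, it is enough to show that $\mathcal E^{(or)}=O_P(s\log(ep/s)/n)$. Here $s=\max_ks_k$. For large $n$, the grid contains a point $\lambda_2$ between $C'\sqrt{\log(ep/s)/n}$ and twice this value, where $C'\ge4$ is a large constant. Put $a=\lambda_2/4$. For large $n$ we have $a\le U^{-2}$ and, on $\mathcal G$, $\|\hat\xi_J-\xi_J\|_\infty\le Cr^2\le a$. For a fixed section, let
\begin{align*}
D^2=\max_{J\in\mathcal J}\sum_{j=1}^p\big(|(\xi_J)_j|-a\big)_+^2 .
\end{align*}
By Lemma \ref{lem:bennett}, $P(|(\xi_J)_j|>a+x)\le2\exp(-cna(a+x))$ for $x\ge0$. Hence $E[D^2]\le Cpe^{-cna^2}/n\le Cs/n$ if $C'$ is large enough. On $\mathcal G$, inequality \eqref{basic} at $\lambda_2$ gives
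\begin{align*}
\|\Delta_J\|_J^2+\lambda_2\|\Delta_J\|_1/2\le C(D+\lambda_2\sqrt s)\|\Delta_J\|_\Sigma,\qquad J\in\mathcal J .
\end{align*}
Note that $\theta/\lambda_2\le\Theta$. If $D\le c/\Theta$ with $c$ small, then $\Delta_J(\lambda_2)$ is tame and $Q_J(\lambda_2)\le C(D^2+s\lambda_2^2+\|\bar\epsilon_J\|_2^2)$. Otherwise $Q_J(\lambda_1)\le Csr^2\le C/\Theta^2\le CD^2$. In either case,
\begin{align*}
\min_{\lambda\in\Lambda}\sum_{J\in\mathcal J}Q_J(\lambda)\le C\Big(D^2+s\lambda_2^2+\sum_{J\in\mathcal J}\|\bar\epsilon_J\|_2^2\Big).
\end{align*}
The right-hand side has expectation at most $Cs\log(ep/s)/n$. Average over the sections and apply Markov's inequality. \qed

\subsection{Proof of Corollary \ref{cor:linear}}

Replace $\epsilon$ by $\epsilon\,\mathbf 1\{|\epsilon|\le U\}$, where $U$ is a large multiple of $\sqrt{\log (n)}$. With probability tending to $1$, the sample is unchanged. The new noise is centered and independent of $X$, and its variance is bounded above and below. So $(b^\star,\beta^\star)$ is unchanged, \eqref{variance} holds, and $\Omega\succeq c\,\Sigma$. The argument of Section \ref{app:main} applies in case (a), with $T=1$ and $U^{12}h^{10}\le C\log^{16}(n)$. It gives $Q_{[n]}(\hat\lambda)\le Cs\log(p)/n$ and shows that $\Delta_{[n]}(\hat\lambda)$ is tame. The other two bounds follow from \eqref{tame1} and $\Sigma\succeq\gamma I$. \qed

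\section{Intermediate results}

The notation and the assumptions are those of Section \ref{app:main}, and $J\in\mathcal J^+$. The first lemma is of a known type \citep{rz,hr}. We give a short proof by Maurey's sampling method, in the form used by \cite{sfbl}.

\begin{lemma}\label{lem:isometry}
For every $v\ge1$, with probability at least $1-Ce^{-3v\ell}$, we have for all $u\in\mathbb R^p$,
\begin{align*}
P_J\|X^\top u\|_2^2\le C\big(\|u\|_\Sigma^2+v\theta^2\|u\|_1^2\big),\qquad\|u\|_\Sigma^2\le C\big(P_J\|X^\top u\|_2^2+v\theta^2\|u\|_1^2\big).
\end{align*}
\end{lemma}

\begin{proof}
It is enough to treat one column $x$ of $X/U$ and to take $\|u\|_1=1$. Let $f(x)=u^\top x\in[-1,1]$. Consider the levels $a=2^{-i}$ with $i\ge0$ and $a\ge r$. There are at most $Ch$ of them. At level $a$, let $g$ be the average of $m_a=\lceil Ch/a^2\rceil$ independent random functions, each equal to $x\mapsto\operatorname{sign}(u_j)x_j$ with probability $|u_j|$. By Hoeffding's inequality, for each $x$, the probability that $|g(x)-f(x)|>a/4$ is at most $2\exp(-m_aa^2/32)\le r^2$.

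As $u$ varies, $g$ ranges over at most $(2p)^{m_a}$ functions. Apply Lemma \ref{lem:bennett} to the indicators of the sets $E_g=\{|g|>3a/4\}$, with deviation parameter $m_a\log(2p)+3v\ell+i\le Cv\ell h/a^2$. By a union bound, with probability at least $1-Ce^{-3v\ell}$, we have for all levels and all $g$,
\begin{align*}
P_J(E_g)\le2P(E_g)+Cvhr^2/a^2,\qquad P(E_g)\le2P_J(E_g)+Cvhr^2/a^2 .
\end{align*}
Averaging over $g$ gives $P_J(|f|>a)\le2P(|f|>a/2)+Cvhr^2/a^2$, and the same with $P$ and $P_J$ exchanged. Multiply by $a^2$, sum over the levels, and use
\begin{align*}
f^2\le4r^2+4\sum_aa^2\,\mathbf 1\{|f|>a\},\qquad\sum_aa^2\,\mathbf 1\{|f|>a/2\}\le6f^2 .
\end{align*}
We obtain $P_Jf^2\le CEf^2+Cvh^2r^2$ and $Ef^2\le CP_Jf^2+Cvh^2r^2$. The result follows because $Uhr\le\theta$.
\end{proof}

\begin{lemma}\label{lem:concentration}
If $|\lambda|\le\lambda_0$, then $\var(\psi_J(\lambda))\le CU^2r^2$, and $|\psi_J(\lambda)-E\psi_J(\lambda)|\le CUr$ with probability at least $1-Ce^{-4\ell}$.
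\end{lemma}

\begin{proof}
We have $\psi_J(\lambda)=\sup P_JF_u$, where $F_u(Z)=\langle Z,u\rangle-\lambda\|u\|_1$ and $u$ ranges over a countable dense subset of $\{N\le1\}$. For such $u$,
\begin{align*}
|F_u|\le(TU^2+\lambda_0)/\theta\le C/r,\qquad F_u^2\le2TU^2\|X^\top u\|_2^2+2C_0^2 .
\end{align*}
Integrating Lemma \ref{lem:isometry} over $v$ gives $E[\sup_uP_JF_u^2]\le CU^2$. By Lemma \ref{lem:talagrand}, with probability at least $1-Ce^{-x}$,
\begin{align*}
|\psi_J(\lambda)-E\psi_J(\lambda)|\le C\big(U\sqrt{x/n}+x/(nr)\big).
\end{align*}
Take $x=4\ell$ for the second statement, and integrate over $x$ for the first.
\end{proof}

The next lemma is the key step. The slope of $\psi_J$ is given by the $\ell_1$-norm of the maximizer, which could be as large as $1/\theta$. We show that a maximizer with a large $\ell_1$-norm can be adjusted so as to gain a lot from a few fresh days. The barrier itself must then be large.

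\begin{lemma}\label{lem:resampling}
In case (a), there is $\delta\asymp r/(\ell h^2)$, with $\delta\le\lambda_0$, such that for all $\lambda\in[0,\lambda_0]$,
\begin{align*}
E\psi_J(\lambda-\delta)\le2E\psi_J(\lambda)+Ur .
\end{align*}
\end{lemma}

\begin{proof}
Write $n'=|J|$, $\xi=\xi_J=(Z_1+\cdots+Z_{n'})/n'$ and $\psi=\psi_J$. Let $|\mu|\le\lambda_0$. Let $u$ be a maximizer in the definition of $\psi(\mu)$, chosen as a measurable function of $\xi$, and let $\rho=\|u\|_1$. We shall prove that
\begin{align}\label{slope}
\frac{r}{\ell h^2}\,E[\rho]\le C_2\big(E\psi(\mu)+Ur\big)
\end{align}
for a constant $C_2\ge1$. To deduce the lemma, take $\delta=r/(2C_2\ell h^2)$ and $\mu=\lambda-\delta$. Since $\psi(\mu)\le\psi(\lambda)+\delta\rho$, we get $E\psi(\mu)\le E\psi(\lambda)+(E\psi(\mu)+Ur)/2$, as required.

\medskip\noindent\textit{A matrix adapted to $u$.} We have $\rho\le1/\theta$ and $\|u\|_2^2\le1/\gamma$. If $u=0$, set $M=0$. Otherwise restrict all vectors and matrices to the support of $u$, and put
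\begin{align*}
D=\operatorname{diag}(|u_j|),\qquad M=(D^{-1}+\rho\Sigma)^{-1}.
\end{align*}
The matrix $M$ is extended by zero outside the support. Using $\Omega\succeq\gamma I$, the inequality $M_{j,j}\ge1/(M^{-1})_{j,j}$ and the Cauchy--Schwarz inequality, we find
\begin{align}\label{gain}
\tr(M\Omega)\ge\gamma\sum_j\frac{|u_j|}{1+\rho\Sigma_{j,j}|u_j|}\ge\frac{\gamma\rho^2}{\rho+T\sigma^2\rho\|u\|_2^2}\ge c_1\rho
\end{align}
for a constant $c_1\in(0,1]$. Since $\rho M\Sigma M\preceq M\preceq D$, we also have
\begin{align}\label{cost}
\tr(M\Sigma M\Omega)\le\rho^{-1}\tr(D\Omega)\le C .
\end{align}
For $j$ in the support, let $e_j$ be the $j$-th basis vector and write $a_j=MD^{-1}e_j=e_j-d_j$, where $d_j=\rho M\Sigma e_j$. Since $M\preceq(\rho\Sigma)^{-1}$,
\begin{align*}
d_j^\top D^{-1}d_j+\rho\|d_j\|_\Sigma^2=\rho^2e_j^\top\Sigma M\Sigma e_j\le\rho\Sigma_{j,j}.
\end{align*}
Moreover $\|d_j\|_1^2\le\rho\,d_j^\top D^{-1}d_j$ by the Cauchy--Schwarz inequality. It follows that
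\begin{align}\label{aj}
\|a_j\|_\Sigma\le C,\qquad\|a_j\|_1\le1+C\rho\le C/\theta .
\end{align}

\medskip\noindent\textit{Resampling.} Let $m=\lfloor(c_1/(2h\lambda_0))^2\rfloor$. Because $hr\le\theta$ is small, we have $1\le m\le n'$ and $\sqrt m\asymp1/(hr)$. Let $Z_1',\ldots,Z_m'$ be new independent copies of $Z$, and write $E'$ and $P'$ for the expectation and the probability with respect to them only. Define
\begin{align*}
\zeta=\frac1{\sqrt m}\sum_{i=1}^mZ_i',\qquad\xi'=\xi-\frac1{n'}\sum_{i=1}^mZ_i+\frac{\sqrt m}{n'}\,\zeta,\qquad u'=u+h^{-1}M\zeta .
\end{align*}
The vector $\xi'$ has the same distribution as $\xi$.

On the support of $u$ we have $u_j'=u_j+|u_j|w_j/h$, with $w_j=\langle a_j,\zeta\rangle$. Given the original sample, $w_j$ is a sum of independent centered variables. By \eqref{variance} and \eqref{aj}, its variance is at most $C$, and its summands are bounded by $CU^2/(\theta\sqrt m)\le C$. Lemma \ref{lem:bennett} gives $P'(|w_j|>x)\le2\exp(-cx\log(1+x))$. Since $h\ge\log (C_1)$ is large, it follows that $2E'(|w_j|/h-1)_+\le e^{-3h}$. The identity $|1+x|=1+x+2(-1-x)_+$ then shows that
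\begin{align}\label{l1}
0\le E'\|u'\|_1-\rho\le e^{-3h}\rho .
\end{align}
By \eqref{cost} and Minkowski's inequality,
\begin{align}\label{norm}
\big(E'N(u')^2\big)^{1/2}\le N(u)+\tr(M\Sigma M\Omega)^{1/2}+\theta\sum_j|u_j|\,(E'w_j^2)^{1/2}\le C .
\end{align}

\medskip\noindent\textit{Testing $\xi'$ against $u'$.} Let $\psi'(\mu)$ be the noise barrier computed from $\xi'$. By homogeneity, $\langle\xi',u'\rangle-\mu\|u'\|_1\le\psi'(\mu)N(u')$. The Cauchy--Schwarz inequality, \eqref{norm} and Lemma \ref{lem:concentration} give
\begin{align}\label{upper}
E\big[\langle\xi',u'\rangle-\mu\|u'\|_1\big]\le C\big(E\psi(\mu)+Ur\big).
\end{align}
In the other direction, $\zeta$ is centered with covariance $\Omega$, so
\begin{align*}
E'\langle\xi',u'\rangle=\langle\xi,u\rangle-\frac1{n'}\sum_{i=1}^m\langle Z_i,u\rangle+\frac{\sqrt m}{n'h}\tr(M\Omega).
\end{align*}
The vector $u$ is a symmetric function of $Z_1,\ldots,Z_{n'}$. Hence $E\langle Z_i,u\rangle=E\langle\xi,u\rangle=E\psi(\mu)+\mu E[\rho]$ for each $i$. With \eqref{gain} and \eqref{l1}, this gives
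\begin{align*}
E\big[\langle\xi',u'\rangle-\mu\|u'\|_1\big]\ge\Big(1-\frac m{n'}\Big)E\psi(\mu)+\Big(\frac{c_1\sqrt m}{n'h}-\frac{m\lambda_0}{n'}-\lambda_0e^{-3h}\Big)E[\rho].
\end{align*}
The first term on the right is nonnegative. By the choice of $m$,
\begin{align*}
\frac{c_1\sqrt m}{n'h}-\frac{m\lambda_0}{n'}\ge\frac{c_1\sqrt m}{2nh}\ge\frac{c}{nrh^2}=\frac{c\,r}{\ell h^2}.
\end{align*}
In case (a) we have $\ell\le n/\ell\le e^h$, so $\lambda_0e^{-3h}\le C_0re^{-2h}/\ell$. Since $h$ is large, this is at most half of $cr/(\ell h^2)$. Comparison with \eqref{upper} proves \eqref{slope}.
\end{proof}

\begin{lemma}\label{lem:event}
With probability at least $1-Ce^{-3\ell}$, statements \eqref{g1}--\eqref{g3} hold, and in case (a) so do \eqref{g4} and \eqref{g5}.
\end{lemma}

\begin{proof}
Each union bound below involves at most $C\max(p,|\Lambda|)\le Ce^\ell$ events, each of probability at most $Ce^{-4\ell}$.

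By Lemma \ref{lem:bennett} and \eqref{variance}, all the entries of $\xi_J$, $\bar X_J$ and $\bar\epsilon_J$ are at most $C(r+U^2r^2)\le Cr$ in absolute value. Here the constant depends only on $(T,\sigma)$. This proves \eqref{g2} and defines $C_\star$. Statement \eqref{g1} follows from Lemma \ref{lem:isometry} with $v=1$, because $P_J\|X^\top u\|_2^2=\|u\|_J^2+\|\bar X_J^\top u\|_2^2$.

Fix $J\in\mathcal J$ and $\lambda\in\Lambda$, and condition on the days in $J$. The map $f=\hat f_{J,\lambda}-f^\star$ has the form $a+X^\top\Delta_J$ with $\|a\|_2^2\le Q_J$. Therefore $\|f\|_2\le B:=Q_J^{1/2}+\sqrt T\,U\|\Delta_J\|_1$. The normal equations give $E\langle\epsilon,f\rangle=0$. By Lemma \ref{lem:bennett} and \eqref{variance},
\begin{align*}
|\hat Q_J-Q_J|\le C\big(BrQ_J^{1/2}+B^2r^2\big),\qquad|H_J|\le C\big(rQ_J^{1/2}+UBr^2\big).
\end{align*}
This implies \eqref{g3}, since $U^2r\le\theta$ is small.

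Now consider case (a), with $\Delta_J\ne0$. By Assumption \ref{ass:nd}, the variable $\min(\|f\|_2^2/\|\Delta_J\|_2^2,1)$ has mean at least $\gamma$. By Hoeffding's inequality, $\hat Q_J\ge\gamma\|\Delta_J\|_2^2/2$, except with probability $e^{-cn}\le e^{-4\ell}$. We also have $Q_J\ge\gamma\|\Delta_J\|_2^2$. The vector $\Delta_J$ has at most $nT+s\le(T+1)n$ non-zero coordinates, and \eqref{g4} follows.

Finally, \eqref{g5} follows from Lemma \ref{lem:resampling}, together with Lemma \ref{lem:concentration} applied at $\lambda$ and at $\lambda-\delta$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}[Bennett and Bernstein inequalities; \citealp{blm}, Chapter 2]\label{lem:bennett}
Let $V$ be a sum of independent centered random variables, each bounded in absolute value by $b$, with $\var(V)\le v$. For all $x>0$,
\begin{align*}
P(|V|>x)\le2\exp\Big(-\frac{x}{2b}\log\Big(1+\frac{bx}{v}\Big)\Big),\qquad P\big(|V|>\sqrt{2vx}+bx/3\big)\le2e^{-x}.
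\end{align*}
\end{lemma}

\begin{lemma}[\citealp{tal}, Theorem 1.4]\label{lem:talagrand}
Let $Z_1,\ldots,Z_n$ be independent. Let $\mathcal F$ be a countable class of measurable functions, not necessarily centered, each bounded in absolute value by $b$. Put $V=\sup_{F\in\mathcal F}\sum_{i=1}^nF(Z_i)$ and let $v\ge E[\sup_{F\in\mathcal F}\sum_{i=1}^nF(Z_i)^2]$. There is a universal constant $\kappa$ such that, for all $x>0$,
\begin{align*}
P(|V-EV|\ge x)\le\kappa\exp\Big(-\frac{x}{\kappa b}\log\Big(1+\frac{bx}{v}\Big)\Big)\le\kappa\exp\Big(-\frac{x^2}{\kappa(v+bx)}\Big).
\end{align*}
\end{lemma}

\end{document}
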